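\documentclass[11pt,paper=a4,DIV=12,abstract=true]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setkomafont{disposition}{\normalfont\bfseries}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
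\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\val}{val}

\title{\Large Algorithmic Trading at Polynomial Size and\\ the Fundamental Theorem of Asset Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider sequences of discrete-time markets with finite-precision prices, and strategies computed by neural networks of size polynomial in the number of trading dates.
If these strategies make no unbounded profit, must the market be computationally indistinguishable from one that is contiguous to martingale measures?
The answer is yes in every complete model that satisfies a polynomial non-degeneracy condition.
In every incomplete multinomial model, the answer is yes if and only if $\PSPACE\subseteq\Ppoly$.
The corresponding form of the Bichteler--Dellacherie theorem is equivalent to the same inclusion in every multinomial model, complete or not.
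Without any complexity assumption, we obtain versions of both theorems in which pseudo-martingales take the place of martingales, the first for non-degenerate models and the second for real-valued prices.
For multinomial markets that are themselves generated by polynomial-size networks, counterexamples exist exactly when one-way functions do.
\end{abstract}

\noindent\textbf{Keywords.} Neural networks; fundamental theorem of asset pricing; Bichteler--Dellacherie theorem; market completeness; computational indistinguishability; interactive proofs

\smallskip\noindent\textbf{MSC 2020.} Primary 91G15; Secondary 60H05, 60G42, 68Q15, 68T07

\smallskip\noindent\textbf{JEL classification.} C45; G12; G14

\section{Introduction}\label{sec:introduction}
Orders on electronic exchanges are largely generated by programs, and hedging rules can be obtained by training neural networks \citep{buehler19}.
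The theorems that justify martingales and semimartingales as price models, however, quantify over all predictable strategies.
The fundamental theorem of asset pricing produces a local martingale measure when no such strategy yields a free lunch \citep{delbaen94}.
The Bichteler--Dellacherie theorem produces a semimartingale decomposition when the gains of bounded simple strategies are bounded in probability \citep{bichteler81}.
Competition between programs can enforce these hypotheses only for strategies that programs are able to execute.

\citet[Sections~4.2 and~4.3]{arandjelovic26} show that, in a L\'evy filtration, the second theorem and an $L^p$ version of the first may be tested on strategies whose coefficients are neural networks.
Their networks can be arbitrarily large.
They close by asking for bounds on network complexity, and for other structured classes of strategies that recover the classical theory.
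We take up both questions for the class that complexity theory regards as feasible: networks of any depth whose size is polynomial in the number $n$ of trading dates.
We call such strategies \emph{efficient}.

A restriction of this kind has no effect on a single process, since any given network fits the budget once the time grid is fine enough.
We therefore work with sequences of discrete-time markets, for which both theorems have well-known forms.
Absence of unbounded profit is equivalent to contiguity to a sequence of martingale measures \citep{klein96,kabanov98}.
Being a good integrator is the uniform tightness condition under which weak limits are semimartingales and stochastic integrals converge \citep{jakubowski89,kurtz91}.

Efficient strategies do not detect every failure of these conditions, because a price path drawn from a short list can look like a random walk (Example~\ref{ex:sparse}).
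This example does not discredit the classical theory, since an efficient observer loses nothing by using the random walk as a model.
The substantial question is whether such a model always exists.
Call two markets \emph{indistinguishable} if all efficient bounded statistics of the observed path have the same expectations, up to a negligible error.
The question is then whether the following assertions hold.
\begin{enumerate}[leftmargin=3.2em]
\item[(FT)] A market admits no efficient unbounded profit if and only if it is indistinguishable from a market that is contiguous to a sequence of martingale measures.
\item[(BD)] The price process is a good integrator for efficient strategies if and only if the market is indistinguishable from one in which it is a good integrator for all strategies.
\end{enumerate}
Precise definitions are given in Section~\ref{sec:networks}.
A model specifies finite-precision observations and prices, with polynomially many assets.
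It is \emph{regular} if price increments are polynomially bounded and every position carries a polynomially comparable risk of loss.
It is \emph{multinomial} if observations and rescaled increments range over a fixed finite set; such models are regular.
Recall that $\PSPACE$ and $\Ppoly$ are the classes of languages decidable with polynomial memory and by circuits of polynomial size, respectively.
Our main result is proved at the end of Section~\ref{subsec:encoding}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[(a)]
\item Assertion \textup{(FT)} holds in every complete regular model.
\item If $\PSPACE\subseteq\Ppoly$, then \textup{(FT)} holds in every regular model and \textup{(BD)} holds in every model.
\item If $\PSPACE\not\subseteq\Ppoly$, then \textup{(FT)} fails in every incomplete multinomial model and \textup{(BD)} fails in every multinomial model.
\end{enumerate}
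\end{theorem}

In the trinomial model, each of (FT) and (BD) is therefore equivalent to $\PSPACE\subseteq\Ppoly$.
This inclusion would give polynomial-size circuits for all problems in $\mathsf{NP}$ and is generally believed to be false.
If it is false, then a multinomial model satisfies the first fundamental theorem for efficient traders exactly when it is complete.

The counterexample in part~(c) is a market that certifies its own arbitrage opportunities after they have passed.
The price first moves according to the answer to a hard problem, which no efficient trader can anticipate.
The market then conducts an interactive proof that the move was determined in advance.
The messages of the prover are written into features of the path that cannot be traded, such as volatility.
The coins of the verifier are price moves, and these are nearly fair under \emph{every} martingale measure.
An efficient observer can thus reject all markets that are contiguous to martingale measures, although no efficient strategy has more than a negligible expected gain per unit position.

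Computational aspects of markets have been studied before.
\citet{hasanhodzic11} define market efficiency relative to a resource bound and analyze strategies with bounded memory, and \citet{maymin11} relates efficiency to the question whether $\mathsf P=\mathsf{NP}$.
\citet{arora11} study intractability in structured products.
\citet{braverman14} prove that pricing compound options is $\PSPACE$-hard, and \citet{weinberger26} obtains $\PSPACE$-completeness in a model of order routing.
To our knowledge, this literature contains no characterization of the laws under which efficient strategies fail to profit.

The closest precedents belong to the theory of pseudorandomness.
By the theorem of \citet{yao82}, a sequence of unpredictable bits is indistinguishable from fair coin tosses.
Theorem~\ref{thm:main}(a) extends this fact, and its proof adapts the minimax proof of the dense model theorem \citep{green08,reingold08}.
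Part~(c) shows that Yao's theorem does not extend from coin tosses to martingales unless $\PSPACE\subseteq\Ppoly$.
The combination of minimax and sampling used throughout goes back at least to \citet{impagliazzo95} and \citet{barak03}.

The paper contains four groups of results.
\begin{enumerate}[label=\Roman*.]
\item We prove a fundamental theorem for regular models (Theorem~\ref{thm:ftap}) and a Bichteler--Dellacherie decomposition for real-valued prices (Theorem~\ref{thm:bd}) in terms of pseudo-martingales. Neither uses a complexity assumption.
\item We prove (FT) in complete regular models (Theorem~\ref{thm:complete}). If $\PSPACE\subseteq\Ppoly$, we show that every market can be replaced by an indistinguishable one in which unrestricted traders do no better, in any decision problem of a given size, than networks of polynomially larger size did before (Theorem~\ref{thm:transference}).
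\item We embed interactive proofs into every multinomial model (Propositions~\ref{prop:certified} and~\ref{prop:encoding}), which gives the converse statements.
\item For multinomial markets generated by efficient networks, we show that counterexamples exist if and only if one-way functions exist (Theorem~\ref{thm:generated}).
\end{enumerate}

Section~\ref{sec:networks} introduces networks, models and the basic tools.
Section~\ref{sec:pseudo} treats pseudo-martingales, Section~\ref{sec:transference} constructs indistinguishable classical markets, and Section~\ref{sec:counterexample} contains the counterexamples.
Open questions are collected in Section~\ref{sec:conclusion}.

\section{Neural networks of polynomial size}\label{sec:networks}
We use one fixed sigmoidal activation function, $\psi(x)=\min\{1,\max\{0,x\}\}$.

\begin{definition}[Neural network]
A neural network has binary inputs and finitely many ordered units.
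Each unit applies $\psi$ to an affine function of the inputs and the preceding units, and each output is an affine function of the inputs and the units.
All coefficients are dyadic rationals in positional notation.
The length of the network is the number of bits in its description.
\end{definition}

It is convenient to count gates rather than bits.
Let $f$ be a function on a set of binary strings of equal length whose values are vectors of dyadic rationals.
The \emph{size} of $f$ is the least number of nodes, including inputs and outputs, of a Boolean circuit with fan-in two that writes the signs and binary digits of $f$.
Polynomial-time algorithms have circuits of polynomial size \citep[Chapter~6]{arora09}.

\begin{lemma}
The size of $f$ and the least length of a network computing $f$ are each bounded by a universal polynomial in the other.
\end{lemma}

\begin{proof}
For bits $x$ and $y$, the numbers $\psi(x+y-1)$, $\psi(x+y)$ and $\psi(1-x)$ are their conjunction, their disjunction and the negation of $x$.
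A dyadic rational is a linear function of the digits of its positive and negative parts.
Thus networks simulate circuits.
Conversely, every unit of a network of length $l$ takes values in $[0,1]\cap2^{-l^2}\mathbb Z$, so the network can be evaluated exactly in time polynomial in $l$.
\end{proof}

A sequence $(f_n)$ is \emph{efficient} if, for some $c$, the size of $f_n$ is at most $n^c$ for all large $n$.
Sets are identified with their indicators.
A sequence of numbers is \emph{negligible} if it is $o(n^{-c})$ for every $c$.
Addition, multiplication, rounding, composition and comparison with a real constant increase sizes only polynomially.
No uniformity in $n$ is required, so constants may be stored in the network.

\subsection{Models and markets}
We write $|\cdot|$ for the maximum norm and $\Delta X_k=X_k-X_{k-1}$.

\begin{definition}[Model]\label{def:model}
A model consists of an efficient sequence of non-empty sets $E_n\subseteq\{0,1\}^{\ell_n}$ and an efficient sequence of price processes $X=(X_k)_{k=0}^n$ on $\Omega_n=E_n^n$.
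The process $X$ takes values in $\re^{d_n}$, starts at zero, and is adapted to the coordinate process $Y_1,\ldots,Y_n$.
\begin{enumerate}[(a)]
\item The model is regular if there is a polynomial $\kappa=\kappa(n)$ such that, for all $k\le n$, $y\in E_n^{k-1}$ and $h\in\re^{d_n}$,
\begin{equation}\label{eq:regular}
\max_{e\in E_n}|\Delta X_k(y,e)|\le\kappa,\qquad |h|\le\kappa\max_{e\in E_n}\bigl(-h^\top\Delta X_k(y,e)\bigr).
\end{equation}
\item A regular model is complete if $X$ has only one martingale measure on each $\Omega_n$.
\item The model is multinomial if $E_n=E$ does not depend on $n$ and $\Delta X_k=\delta_n\xi(Y_k)$. Here $\xi\colon E\to\mathbb Z^d$ is fixed, the origin is interior to the convex hull of $\xi(E)$, and $\delta_n$ is the power of two in $[n^{-1/2},2n^{-1/2})$.
\end{enumerate}
A market is a sequence $\PP=(P_n)$ of probability measures on the sets $\Omega_n$.
\end{definition}

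The numbers $\ell_n$ and $d_n$ are polynomially bounded, because inputs and outputs count towards the size.
For $s\ge n$, the symbol $\poly(s)$ denotes a quantity bounded by a polynomial in $s$ that depends only on the model.

By \eqref{eq:regular}, the origin is interior to the convex hull of the possible increments after every history.
A regular model therefore has martingale measures $Q_n^\ast$ with full support, and we fix such a sequence $\QQ^\ast$.
A multinomial model is regular, and it is complete if and only if $E$ has exactly $d+1$ elements.
There we take $Q_n^\ast=(q^\ast)^{\otimes n}$, where $q^\ast$ is a strictly positive law on $E$ under which $\xi$ is centered.
The map $\xi$ need not be injective, so the observations may contain signals other than prices.

A \emph{strategy} is a predictable process $H=(H_1,\ldots,H_n)$ with values in $\re^{d_n}$, regarded as a single function on $\Omega_n$.
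Its gain is $(H\cdot X)_k=\sum_{j\le k}H_j^\top\Delta X_j$, and its wealth is $W_k=1+(H\cdot X)_k$.
It is \emph{bounded} if $|H_k|\le1$ for all $k$, and \emph{admissible} if $W_n\ge0$ on all of $\Omega_n$.
In a regular model, an admissible strategy satisfies
\begin{equation}\label{eq:position-bound}
W_k\ge0,\qquad |H_k|\le\kappa W_{k-1},\qquad k=1,\ldots,n.
\end{equation}
Indeed, $W$ is a martingale under a measure with full support, and the second inequality follows from the first and \eqref{eq:regular}.

A family of sequences $(Z_n)$ of random variables is \emph{bounded in probability} if
\begin{equation*}
\lim_{R\to\infty}\ \sup_{(Z_n)}\ \limsup_{n\to\infty}P_n(|Z_n|>R)=0.
\end{equation*}

\begin{definition}\label{def:notions}
Let $\PP=(P_n)$ and $\QQ=(Q_n)$ be markets.
\begin{enumerate}[(a)]
\item $\PP$ admits no unbounded profit if the terminal wealths of all sequences of admissible strategies are bounded in probability. It admits no efficient unbounded profit if this holds for the efficient sequences.
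\item $X$ is a good integrator under $\PP$ if the terminal gains of all sequences of bounded strategies are bounded in probability. It is a good integrator for efficient strategies if this holds for the efficient sequences.
\item $\PP$ and $\QQ$ are indistinguishable if $\EE_{P_n}[f_n]-\EE_{Q_n}[f_n]$ is negligible for every efficient sequence $f_n\colon\Omega_n\to[0,1]$.
\item $\PP$ is contiguous to $\QQ$ if $Q_n(B_n)\to0$ implies $P_n(B_n)\to0$, for all events $B_n$.
\end{enumerate}
\end{definition}

The efficient notions in (a) and (b) are invariant under indistinguishability, since they involve only efficient events.
In a regular model, none of these notions changes when $P_n$ is replaced by $(1-2^{-n})P_n+2^{-n}Q_n^\ast$.
One may thus think of all measures as equivalent, and of admissibility as the usual almost sure condition.

\subsection{Sampling and diagonalization}
We use the minimax theorem for bilinear functions on finite-dimensional compact convex sets, together with the following standard lemma.

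\begin{lemma}\label{lem:sampling}
Let $S$ be a finite set, let $f$ be a convex combination of functions $S\to[-b,b]$, and let $\varepsilon>0$.
Let $J$ be the least power of two with $J\ge1$ and $J>2b^2\varepsilon^{-2}\log(2|S|)$.
Then some average of $J$ of these functions, with repetitions allowed, is uniformly within $\varepsilon$ of $f$.
\end{lemma}

\begin{proof}
Draw the functions independently according to their weights.
By Hoeffding's inequality, the error at a given point exceeds $\varepsilon$ with probability at most $2\exp(-J\varepsilon^2/(2b^2))<1/|S|$.
\end{proof}

Since $\log|\Omega_n|\le n\ell_n$, convex combinations of polynomially bounded functions of size $\poly(s)$ on $\Omega_n$ can be approximated within $1/\poly(s)$ by averages of size $\poly(s)$.

\begin{example}\label{ex:sparse}
Consider the binomial model $\xi(E)=\{-1,1\}$, $|E|=2$, and let $s=n^{\lceil\log n\rceil}$.
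There are $\exp(O(s\log s))$ functions $\Omega_n\to[0,1]$ of size at most $s$.
Apply Lemma~\ref{lem:sampling} with the roles of paths and functions exchanged.
This gives $J=O(s^4)$ paths whose empirical law $P_n$ agrees with $Q_n^\ast$ on all these functions up to $1/s$.
Hence $\PP$ is indistinguishable from $\QQ^\ast$.
Nevertheless, $\PP$ admits an unbounded profit, since the indicator of the support can be replicated at cost at most $J2^{-n}$.
Moreover, a trader who follows the majority of the listed paths that are consistent with the past loses at most $\log_2J$ of the $n$ bets.
Thus $X$ is not a good integrator under $\PP$.
\end{example}

Boundedness in probability for all polynomial sizes extends to a slightly superpolynomial size.

\begin{lemma}\label{lem:diagonal}
Suppose that $\PP$ admits no efficient unbounded profit.
Then there are positive integers $R_i$ and integers $1\le i_n\le n$ with $i_n\to\infty$ such that, with $s_n=n^{\lceil\sqrt{i_n}\rceil}$, the following holds for every $c$ and all large $n$.
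For all $i\le i_n$ and all admissible strategies of size at most $s_n^c$,
\begin{equation}\label{eq:diagonal}
R_i\le n,\qquad P_n(W_n>R_i)\le2^{-i}.
\end{equation}
If instead $X$ is a good integrator for efficient strategies, the same holds for bounded strategies, with $|(H\cdot X)_n|$ in place of $W_n$.
\end{lemma}

\begin{proof}
Choose $R_i$ such that $\limsup_nP_n(W_n>R_i)<2^{-i}$ for every efficient admissible sequence.
For fixed $i$ and $j$, the strategies that maximize this probability among those of size at most $n^j$ form an efficient sequence.
Hence there are $n_1<n_2<\cdots$ such that \eqref{eq:diagonal} holds for $n\ge n_j$, $i\le j$ and sizes at most $n^j$.
Put $i_n=\max\{j:n_j\le n\}$ for $n\ge n_1$, and $i_n=1$ otherwise.
Then $s_n^c\le n^{i_n}$ for large $n$.
The proof for bounded strategies is identical.
\end{proof}

Note that $s_n\ge n$, that $1/s_n$ is negligible, and that $\log s_n=O(n)$.
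Every efficient sequence eventually has size at most $s_n$.

\section{Pseudo-martingales and stochastic integration}\label{sec:pseudo}
This section identifies the laws under which efficient strategies fail to profit.
No complexity assumption is used.

\begin{definition}
A market $\QQ=(Q_n)$ is a pseudo-martingale measure if $\EE_{Q_n}[(H\cdot X)_n]$ is negligible for every efficient sequence of bounded strategies.
\end{definition}

By scaling, the same then holds for efficient strategies with polynomially bounded positions.

\subsection{No unbounded profit for efficient strategies}
We begin with a quantitative alternative for a fixed number of dates.

\begin{lemma}\label{lem:alternative}
Consider a regular model, a probability measure $P$ on $\Omega_n$, and numbers $s\ge n$, $R\ge1$ and $\eta>0$.
At least one of the following holds.
\begin{enumerate}[(a)]
\item Some admissible strategy of size $\poly(s)$ satisfies $P(W_n>R)>\eta$.
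\item There is a probability measure $Q$ such that $P(B)\le2RQ(B)+\eta$ for all events $B$, and $|\EE_Q[(H\cdot X)_n]|\le1/s$ for all bounded strategies of size at most $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of probability measures $Q$ with $P(B)\le2RQ(B)+\eta$ for all $B$.
It is compact and convex, and it contains $P$.
Suppose that (b) fails.
By the minimax theorem, some convex combination of the gains $\pm(H\cdot X)_n$ in (b) has expectation greater than $1/s$ under every $Q\in\mathcal K$.
These gains are bounded by $nd_n\kappa$.
Put $\varepsilon=1/(2s)$.
Lemma~\ref{lem:sampling} gives a bounded strategy $H$ of size $\poly(s)$ whose gain $G=(H\cdot X)_n$ satisfies
\begin{equation}\label{eq:separation}
\EE_Q[G]>\varepsilon,\qquad Q\in\mathcal K.
\end{equation}

Let $G$ attain its minimum $-D$ at $\omega_0$.
Then $0\le D\le nd_n\kappa$, because $\EE_{Q_n^\ast}[G]=0$.
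Choose a power of two $\lambda$ with $1/2<\lambda(D+\varepsilon)\le1$.
The strategy $\lambda H$ has size $\poly(s)$ and terminal wealth $W_n=1+\lambda G\ge\lambda(G+D)\ge0$, so it is admissible.

Assume that $P(W_n>R)\le\eta$.
Let $Q$ be the restriction of $P/(2R)$ to $\{W_n\le R\}$, with the missing mass placed at $\omega_0$.
Then $Q\in\mathcal K$.
Since $G+D$ vanishes at $\omega_0$,
\begin{equation*}
\lambda\EE_Q[G+D]\le\frac1{2R}\EE_P\bigl[W_n\one_{\{W_n\le R\}}\bigr]\le\frac12<\lambda(D+\varepsilon).
\end{equation*}
This contradicts \eqref{eq:separation}, so (a) holds.
\end{proof}

\begin{theorem}\label{thm:ftap}
In a regular model, a market admits no efficient unbounded profit if and only if it is contiguous to a pseudo-martingale measure.
It admits no unbounded profit if and only if it is contiguous to a sequence of martingale measures.
\end{theorem}

The second assertion is the known result of \citet{klein96} and \citet{kabanov98} in our setting.
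It follows from the same argument.

\begin{proof}
Suppose that $\PP$ admits no efficient unbounded profit, and use the notation of Lemma~\ref{lem:diagonal}.
For large $n$ and $i\le i_n$, apply Lemma~\ref{lem:alternative} with $s=s_n$, $R=R_i$ and $\eta=2^{-i}$.
Alternative~(a) is excluded by \eqref{eq:diagonal}, so (b) gives a measure $Q_{n,i}$.
Put
\begin{equation*}
Q_n=2^{-i_n}Q_n^\ast+\sum_{i=1}^{i_n}2^{-i}Q_{n,i}.
\end{equation*}
Bounded strategies of size at most $s_n$ have expected gain at most $1/s_n$ in modulus under $Q_n$, so $\QQ$ is a pseudo-martingale measure.
Moreover, $P_n(B)\le2^{i+1}R_iQ_n(B)+2^{-i}$ for $i\le i_n$, which gives contiguity.

Conversely, let $\PP$ be contiguous to a pseudo-martingale measure $\QQ$, and fix $\eta>0$.
By contiguity there is $R\ge1$ such that, for all large $n$, $Q_n(B)\le2/R$ implies $P_n(B)\le\eta$.
Take an efficient admissible sequence, and stop trading when the wealth first exceeds $R$.
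By \eqref{eq:position-bound}, the stopped strategy has positions at most $\kappa R$.
It is efficient, and its terminal wealth is nonnegative and exceeds $R$ on $\{W_n>R\}$.
Hence $Q_n(W_n>R)\le(1+o(1))/R$, and $P_n(W_n>R)\le\eta$ for large $n$.

If $\QQ$ consists of martingale measures, this argument applies to all admissible strategies.
Finally, suppose that $\PP$ admits no unbounded profit.
Then we can choose $R_i$ and $i_n\to\infty$ such that, for large $n$ and $i\le i_n$, alternative~(a) with $R=R_i$ and $\eta=2^{-i}$ fails for every $s$.
A limit point of the measures in (b), as $s\to\infty$ with $n$ fixed, is a martingale measure in $\mathcal K$.
We mix these limit points as before.
\end{proof}

\subsection{A Bichteler--Dellacherie decomposition}
Regularity is not needed in this subsection, so the jumps of $X$ may be exponentially large.
Write $[X]_k=\sum_{j\le k}(\Delta X_j)^2$ and $\Var(A)_k=\sum_{j\le k}|\Delta A_j|$.
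For $N=H\cdot M$, we repeatedly use the identity
\begin{equation}\label{eq:square}
N_n^2=[N]_n+2\sum_{k=1}^nN_{k-1}H_k^\top\Delta M_k,
\end{equation}
in which the last sum is again the gain of a strategy.

\begin{theorem}\label{thm:bd}
Consider any model with $d_n=1$ and any market $\PP$.
Then $X$ is a good integrator for efficient strategies if and only if there are decompositions $X=M+A$ into adapted processes starting at zero with the following properties.
\begin{enumerate}[(a)]
\item The values of $A$ are dyadic with polynomially many digits, and $\Var(A)_n$ is bounded in probability.
\item $|\Delta M|\le2$, and $[M]_n$ is bounded in probability.
\item $\EE_{P_n}[(H\cdot M)_n]$ is negligible whenever $H$ is bounded and its values $H_k$ are computed from $(Y_j,A_j)_{j<k}$ by circuits of polynomial size.
\end{enumerate}
\end{theorem}

Thus $M$ is a pseudo-martingale even for traders who are shown the process $A$.
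The proof follows the discrete estimates of \citet{beiglbock11}.
Conditional expectations, which need not have small size, are replaced by a boosting iteration in the manner of \citet{trevisan09}.

\begin{proof}
Suppose that the decomposition exists, and let $H$ be efficient and bounded.
Stop $H$ when $[M]$ first reaches $K$, and let $N$ be the integral of the stopped strategy with respect to $M$.
The process $N$ is polynomially bounded and is computed efficiently from $(Y,A)$.
Hence \eqref{eq:square} and (c) give $\EE[N_n^2]\le K+4+o(1)$, and
\begin{equation*}
P_n\bigl(|(H\cdot X)_n|>2K\bigr)\le P_n([M]_n\ge K)+P_n(\Var(A)_n>K)+\frac{K+4+o(1)}{K^2}.
\end{equation*}
This proves sufficiency.
For necessity, take $R_i$ and $s=s_n$ from Lemma~\ref{lem:diagonal}.

\emph{Step 1: Quadratic variation.}
Let $R\ge R_i$ be a power of two, and let $\sigma$ be the first date with $|X_\sigma|>R$.
The strategies $H_k=\one_{\{k\le\sigma\}}$ and $H_k'=R^{-1}X_{k-1}H_k$ are efficient and bounded.
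On $\{\sigma\le n\}$ we have $|(H\cdot X)_n|>R$, and otherwise $[X]_n=X_n^2-2R(H'\cdot X)_n$.
Thus $\limsup_nP_n([X]_n>3R^2)\le2^{1-i}$, and $[X]_n$ is bounded in probability.
Put $x_k=\Delta X_k\one_{\{|\Delta X_k|\le1\}}$, and note that $\sum_k|\Delta X_k-x_k|\le[X]_n$.

\emph{Step 2: The drift.}
Let $\eta$ be a power of two with $1/(2ns)<\eta\le1/(ns)$.
We construct a predictable process $a$ with values in $[-1,1]\cap\eta\mathbb Z$, starting from $a=0$.
A \emph{test} is a family of circuits of total size at most $s$ that compute signs $F_k\in\{-1,1\}$ from $Y_1,\ldots,Y_{k-1}$ and $a_1,\ldots,a_k$.
As long as some test satisfies
\begin{equation}\label{eq:test}
\EE\Bigl[\sum_{k=1}^nF_k(x_k-a_k)\Bigr]>\frac1s,
\end{equation}
replace every $a_k$ by the projection of $a_k+\eta F_k$ onto $[-1,1]$.
The new process is again predictable.

Since $|x_k|\le1$, each step lowers $\EE[\sum_k(x_k-a_k)^2]$ by at least $2\eta/s-n\eta^2\ge1/(2ns^2)$.
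This quantity is initially at most $n$, so the iteration ends after at most $2n^2s^2$ steps.
A step appends one test and $n$ additions to the circuit for $a$, without copying that circuit.
The final process $a$ therefore has size $\poly(s)$, and its values have $O(n)$ digits.

Define $\Delta M_k=x_k-a_k$ and $A=X-M$.
Let $H$ be bounded, with $H_k$ computed efficiently from $Y_1,\ldots,Y_{k-1}$ and $a_1,\ldots,a_k$.
With $\sgn0=1$, we have $H_k=\frac12\int_{-1}^1\sgn(H_k-\theta)\,\mathrm d\theta$.
For large $n$, the signs $\sgn(H_k-\theta)$ and their negatives are tests for every $\theta$.
As no test satisfies \eqref{eq:test},
\begin{equation}\label{eq:calibrated}
\bigl|\EE[(H\cdot M)_n]\bigr|\le1/s_n.
\end{equation}
This implies (c), because $A_j$ is computed efficiently from the observations and the values of $a$ up to date $j$.

\emph{Step 3: Variation of the drift.}
Fix an integer $K\ge3R_i$, and let $\tau$ be the first date $k$ at which $\sum_{j\le k}|a_j|$ or $\sum_{j\le k}x_j^2$ reaches $K$.
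Put $H_k=\sgn(a_k)\one_{\{k\le\tau\}}$ and $N=H\cdot M$.
Then $[N]_n\le4(K+1)$.
By \eqref{eq:square} and \eqref{eq:calibrated}, the latter applied to a rescaling of $N_{k-1}H_k$, we get $\EE[N_n^2]\le4(K+1)+o(1)$.
Furthermore,
\begin{equation*}
\sum_{k\le\tau\wedge n}|a_k|=\sum_{k=1}^nH_kx_k-N_n\le|(H\cdot X)_n|+[X]_n+|N_n|.
\end{equation*}
If $\sum_{k\le n}|a_k|\ge K$ and $[X]_n<K/3$, then the left-hand side is at least $K$.
As a function of the observations, $H$ has size $\poly(s_n)$, so Lemma~\ref{lem:diagonal} applies to it.
Consequently,
\begin{equation*}
\limsup_{n\to\infty}P_n\Bigl(\sum_{k=1}^n|a_k|\ge K\Bigr)\le\limsup_{n\to\infty}P_n\bigl([X]_n\ge K/3\bigr)+2^{-i}+\frac{36(K+1)}{K^2}.
\end{equation*}
Let $K\to\infty$ and then $i\to\infty$ to see that $\sum_k|a_k|$ is bounded in probability.
Properties (a) and (b) follow from $\Var(A)_n\le[X]_n+\sum_k|a_k|$ and $[M]_n\le2[X]_n+2\sum_k|a_k|$.
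\end{proof}

\section{Transference to classical markets}\label{sec:transference}
We now construct indistinguishable markets in which the classical hypotheses hold for all strategies.

\subsection{Complete models}
In a complete model, an efficient test can be converted into an efficient strategy by replication.

\begin{lemma}\label{lem:replication}
Consider a complete regular model, and let $g\colon\Omega_n\to[0,1]$ have size at most $s$, where $s\ge n$.
Then some strategy of size $\poly(s)$ satisfies $|\EE_{Q_n^\ast}[g]+(H\cdot X)_n-g|\le1/s$ on $\Omega_n$.
\end{lemma}

\begin{proof}
Fix a history $y\in E_n^{k-1}$, and let $q(\cdot\mid y)$ be the transition law of $Q_n^\ast$.
Consider the matrix with rows $(1,\Delta X_k(y,e)^\top)$, $e\in E_n$.
Its rows are linearly independent, since otherwise $q(\cdot\mid y)$ could be perturbed to give a second martingale measure.
Its columns are also independent: if $v_0+h^\top\Delta X_k(y,\cdot)=0$, then averaging gives $v_0=0$, and \eqref{eq:regular} gives $h=0$.
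Thus the matrix is invertible and $|E_n|=d_n+1$.
Gaussian elimination computes $q(\cdot\mid y)$ in polynomial time.
For a rational function $v\colon E_n\to[0,1]$, it also computes the vector $h$ with
\begin{equation}\label{eq:one-step}
h^\top\Delta X_k(y,e)=v(e)-\sum_{e'\in E_n}q(e'\mid y)v(e'),\qquad e\in E_n,
\end{equation}
and $|h|\le\kappa$ by \eqref{eq:regular}.

Let $V(y)=\EE_{Q_n^\ast}[g\mid y]$ and $\varepsilon=1/(8ns)$.
Using a string $u$ of $\poly(s)$ fair bits as quantiles, we can continue every history to a full path whose law is within total variation distance $\varepsilon$ of the conditional law.
Let $g_u(y)$ be the value of $g$ on this continuation.
Lemma~\ref{lem:sampling}, applied on the set of all histories, gives an average $\widehat V$ of functions $g_u$ that has size $\poly(s)$ and satisfies $|\widehat V-V|\le2\varepsilon$.

After the history $y$, hold the position given by \eqref{eq:one-step} for $v=\widehat V(y,\cdot)$.
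The one-period gain differs from $V(y,e)-V(y)$ by at most $4\varepsilon$, so the total error is at most $1/(2s)$.
Rounding the positions to $\poly(s)$ digits adds at most $1/(2s)$.
\end{proof}

\begin{theorem}\label{thm:complete}
In a complete regular model, every market without efficient unbounded profit is indistinguishable from a market that is contiguous to $\QQ^\ast$.
\end{theorem}

\begin{proof}
Use the notation of Lemma~\ref{lem:diagonal}, and write $s=s_n$.
Put $\rho(0)=0$ and
\begin{equation*}
\rho(t)=\min\Bigl\{1,\ \min_{i\le i_n}\bigl(2^{-i}+4R_it\bigr)\Bigr\},\qquad0<t\le1.
\end{equation*}
This function is concave and nondecreasing, and $\rho(1)=1$.
We claim that, for fixed $c\ge2$ and large $n$,
\begin{equation}\label{eq:pseudodense}
P_n(B)\le\rho\bigl(Q_n^\ast(B)\bigr)\qquad\text{for all events $B$ of size at most $s^c$.}
\end{equation}
It suffices to show that $P_n(B)\le2^{-i}$ whenever $i\le i_n$ and $Q_n^\ast(B)\le1/(4R_i)$.
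Replicate $\one_B$ by Lemma~\ref{lem:replication} with error $s^{-c}\le1/(4R_i)$.
The resulting strategy satisfies $(H\cdot X)_n\ge\one_B-1/(2R_i)$.
Hence $2R_iH$ is admissible, and its terminal wealth is at least $2R_i$ on $B$.
Now \eqref{eq:diagonal} proves the claim.

Let $\mathcal K$ be the compact convex set of probability measures $\widetilde P$ with $\widetilde P(B)\le\rho(Q_n^\ast(B))$ for \emph{all} events $B$.
Let $\mathcal F$ consist of the functions $\Omega_n\to[0,1]$ of size at most $s$, together with their differences from $1$.
Given $f$ in the convex hull of $\mathcal F$, choose by Lemma~\ref{lem:sampling} an average $f'$ of size $\poly(s)$ with $|f-f'|\le1/s$.
List the paths $\omega_1,\omega_2,\ldots$ in decreasing order of $f'$, and define
\begin{equation*}
t_j=Q_n^\ast(\{\omega_1,\ldots,\omega_j\}),\qquad\widetilde P(\{\omega_j\})=\rho(t_j)-\rho(t_{j-1}),
\end{equation*}
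where $t_0=0$.

For an event $B$, the mass $\widetilde P(B)$ is the sum of the increments of $\rho$ over disjoint intervals of total length $Q_n^\ast(B)$.
By concavity, this sum does not decrease when the intervals are moved to the left to form one interval starting at zero.
Thus $\widetilde P\in\mathcal K$.
The sets $\{f'>t\}$ are initial segments of the list and have size $\poly(s)$, so \eqref{eq:pseudodense} yields
\begin{equation*}
\widetilde P(f'>t)=\rho\bigl(Q_n^\ast(f'>t)\bigr)\ge P_n(f'>t).
\end{equation*}
Integration over $t\in[0,1]$ gives $\EE_{P_n}[f]-\EE_{\widetilde P}[f]\le2/s$.

By the minimax theorem, a single $\widetilde P_n\in\mathcal K$ satisfies this inequality for all $f\in\mathcal F$.
The market $(\widetilde P_n)$ is indistinguishable from $\PP$.
It is contiguous to $\QQ^\ast$ because $\widetilde P_n(B)\le2^{-i}+4R_iQ_n^\ast(B)$ for all $i\le i_n$.
\end{proof}

\subsection{A transference principle for decision problems}
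A \emph{decision problem} is a function $\Phi\colon\Omega_n\times(\{0,1\}^r)^n\to[0,1]$, where $r\ge0$.
A \emph{policy} is a predictable process $\alpha$ with values in $\{0,1\}^r$, and its reward is the random variable $\Phi(\alpha)\colon\omega\mapsto\Phi(\omega,\alpha(\omega))$.
No convexity is assumed, so $\Phi$ may include transaction costs and portfolio constraints.
For $r=0$, a decision problem is simply a statistic.

\begin{theorem}\label{thm:transference}
Suppose that $\PSPACE\subseteq\Ppoly$.
For every model there is a polynomial $p$ with the following property.
Given $s\ge n$ and a probability measure $P$ on $\Omega_n$, there is a probability measure $\widetilde P$ such that every decision problem $\Phi$ of size at most $s$ has a policy $\alpha$ of size at most $p(s)$ with
\begin{equation}\label{eq:transference}
\EE_P[\Phi(\alpha)]\ge\max_\beta\EE_{\widetilde P}[\Phi(\beta)]-\frac1s.
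\end{equation}
Here the maximum is taken over all policies.
\end{theorem}

\begin{proof}
Let $\val(\Phi)$ be the largest expected reward under $P$ of a policy of size at most $p(s)$.
The polynomial $p$ is chosen below, and is large enough to allow constant policies.
Suppose that no $\widetilde P$ has the stated property.
By the minimax theorem, some convex combination of the finitely many functions $\Phi(\beta)-\val(\Phi)$ then exceeds $1/s$ everywhere on $\Omega_n$.
Lemma~\ref{lem:sampling} gives problems $\Phi_1,\ldots,\Phi_J$ of size at most $s$ and policies $\beta_1,\ldots,\beta_J$ such that
\begin{equation}\label{eq:game}
\theta\coloneqq\min_{\Omega_n}\frac1J\sum_{j=1}^J\Phi_j(\beta_j)>\frac1J\sum_{j=1}^J\val(\Phi_j).
\end{equation}
The number $J=\poly(s)$ does not depend on $p$.

Consider the following game.
At each date $k$, the trader writes one action for each of the $J$ problems, and an opponent then chooses $Y_k\in E_n$.
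The trader wins if the average reward is at least $\theta$.
The rules are described by circuits of size $\poly(s)$, a play has $\poly(s)$ bits, and the trader can force a win by using $\beta_1,\ldots,\beta_J$.

Given such circuits and a partial play, a depth-first search decides with polynomial memory whether the trader can force a win.
By assumption, this question is decided by circuits of polynomial size.
Choosing each bit so as to remain in a winning position, we obtain winning policies $\alpha_1,\ldots,\alpha_J$ of size $\poly(s)$.
This bound does not depend on $p$ either, and we let $p$ dominate it.
Then
\begin{equation*}
\frac1J\sum_{j=1}^J\val(\Phi_j)\ge\frac1J\sum_{j=1}^J\EE_P[\Phi_j(\alpha_j)]\ge\theta,
\end{equation*}
which contradicts \eqref{eq:game}.
\end{proof}

\begin{corollary}\label{cor:transference}
Suppose that $\PSPACE\subseteq\Ppoly$.
\begin{enumerate}[(a)]
\item In any model, if $X$ is a good integrator for efficient strategies under $\PP$, then it is a good integrator under some market indistinguishable from $\PP$.
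\item In a regular model, if $\PP$ admits no efficient unbounded profit, then some market indistinguishable from $\PP$ admits no unbounded profit.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, take $R_i$ and $s_n$ from Lemma~\ref{lem:diagonal}, and obtain $\widetilde P_n$ from Theorem~\ref{thm:transference} with $P=P_n$ and $s=s_n$.
Applying \eqref{eq:transference} to statistics $f$ and $1-f$ shows that $(\widetilde P_n)$ is indistinguishable from $\PP$.
Fix $i$.

For (a), interpret an action as a position in $[-1,1]^{d_n}$ with polynomially many digits.
Use enough digits that rounding a bounded strategy changes its gain by at most $1$.
Let the reward be the indicator that the terminal gain exceeds $R_i$ in modulus.
This problem has size at most $s_n$ for large $n$.
By \eqref{eq:transference} and Lemma~\ref{lem:diagonal}, every bounded strategy satisfies
\begin{equation*}
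\widetilde P_n\bigl(|(H\cdot X)_n|>R_i+1\bigr)\le2^{-i}+1/s_n.
\end{equation*}

For (b), interpret an action as a proposed position of modulus at most $\kappa R_i$ with $n$ fractional digits.
The proposal is executed if it keeps the wealth nonnegative for every next observation, and is replaced by zero otherwise.
This check needs only polynomial memory, so it is efficient by assumption.
Every policy of size $p(s_n)$ thus yields an admissible strategy of size $\poly(s_n)$.
Let the reward be the indicator that the terminal wealth exceeds $R_i$.

Now take any admissible strategy, with wealth $W$, and stop it at the first date $\tau$ with $W_\tau>2R_i$.
Halve its positions and round them towards zero to $n$ fractional digits.
By \eqref{eq:position-bound}, the results are valid proposals.
The rounding changes the gain by at most $nd_n\kappa2^{-n}$, which is at most $1/2$ for large $n$.
The new wealth is then at least $W_{k\wedge\tau}/2$ at every date $k$ and on every path.
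Hence all proposals are executed, and the reward is $1$ on $\{W_n>2R_i\}$.
As before, $\widetilde P_n(W_n>2R_i)\le2^{-i}+1/s_n$ for large $n$.
\end{proof}

\section{Markets that certify their own arbitrage}\label{sec:counterexample}
The counterexample is built in two stages.
We first construct a random word, and then encode its letters as price paths.

\subsection{Certified words}
Let $C\subseteq\{1,\ldots,T\}$ and $\mathcal A\subseteq\{-1,1\}^T$.
Positions in $C$ are called \emph{coins}, and the other positions are called \emph{free}.
Define $v$ on initial segments of words by $v(w)=\one_{\mathcal A}(w)$ for full words and
\begin{equation}\label{eq:value}
v(w_{<t})=
\begin{cases}
\frac12\bigl(v(w_{<t},1)+v(w_{<t},-1)\bigr),&t\in C,\\
\max\{v(w_{<t},1),v(w_{<t},-1)\},&t\notin C.
\end{cases}
\end{equation}
Thus $v(\varnothing)$ is the largest probability of reaching $\mathcal A$ when the coins are fair and the free letters are chosen adaptively.
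This is a game against nature in the sense of \citet{papadimitriou85}.

\begin{definition}\label{def:certified}
A certified family consists of an infinite set of lengths $T$ and, for each of them, a set $C$ of coins, a set $\mathcal A$ of size polynomial in $T$ as a function, and a probability measure $\nu$ on $\mathcal A$, such that:
\begin{enumerate}[(a)]
\item $v(\varnothing)\to0$ as $T\to\infty$;
\item for every $c$, the maximum of $|\EE_\nu[f(w_{<t})w_t]|$ over $t\in C$ and over $[-1,1]$-valued functions $f$ of size at most $T^c$ is negligible in $T$.
\end{enumerate}
\end{definition}

Under $\nu$, each coin appears fair when it is tossed, yet the finished word shows that the coins were not all fair.
We use the theorem $\mathsf{IP}=\PSPACE$ of \citet{shamir92}, which builds on \citet{lund92}, in its form with public coins and perfect completeness; see also \citet[Chapter~8]{arora09}.
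It provides, for every language in $\PSPACE$, an increasing polynomial $r$ in the input length and a polynomial-time verifier for the following game.
A prover and a fair coin alternately produce letters $u_1,\zeta_1,\ldots,u_r,\zeta_r\in\{-1,1\}$.
If the input belongs to the language, some prover makes the verifier accept for all coin outcomes.
Otherwise, every prover is accepted with probability at most $1/2$.

\begin{proposition}\label{prop:certified}
If $\PSPACE\not\subseteq\Ppoly$, then a certified family exists.
\end{proposition}

\begin{proof}
Let $\chi$ be a $\{-1,1\}$-valued function on words that is computable with polynomial memory but has no circuits of polynomial size.
For every $j$, there are infinitely many $m$ for which some law $\mu$ on $\{-1,1\}^m$ satisfies
\begin{equation}\label{eq:hard}
|\EE_\mu[f\chi]|\le m^{-j}\qquad\text{for all $[-1,1]$-valued $f$ of size at most $m^j$.}
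\end{equation}
Otherwise, for some $j$ and all large $m$, the minimax theorem would give a convex combination $f$ of such functions and their negatives with $f\chi>m^{-j}$ everywhere.
By Lemma~\ref{lem:sampling}, $\chi$ would then be the sign of an efficient function.
Choose $m_1<m_2<\cdots$ such that \eqref{eq:hard} holds for $j$ and $m=m_j$.

The language $\{(x,\zeta_0):\chi(x)=\zeta_0\}$ belongs to $\PSPACE$.
Fix an interactive proof for it as above, and let $m=m_j$.
A \emph{round} is a word
\begin{equation*}
(x,\ \zeta_0,\ u_1,\zeta_1,\ldots,u_r,\zeta_r),
\end{equation*}
in which $x\in\{-1,1\}^m$ and the letters $u_i$ are free, while $\zeta_0,\ldots,\zeta_r$ are coins.
It is accepted if the verifier accepts this transcript on input $(x,\zeta_0)$.
Whatever $x$ is, one of the two values of $\zeta_0$ gives a false statement.
The value of a round is therefore at most $\frac12(1+\frac12)=\frac34$.

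Let $\mathcal A$ consist of the concatenations of $m$ accepted rounds, so that $T=m(m+1+2r)$ is polynomial in $m$.
Since the operations in \eqref{eq:value} are positively homogeneous, $v(\varnothing)\le(3/4)^m$.

Under $\nu$, the rounds are independent.
In each of them, $x$ has law $\mu$, the letter $\zeta_0$ equals $\chi(x)$, the coins $\zeta_1,\ldots,\zeta_r$ are fair and independent of the past, and the letters $u_i$ are those of a prover who always succeeds.
Then $\nu(\mathcal A)=1$.
The expectation in Definition~\ref{def:certified}(b) vanishes at the positions of $\zeta_1,\ldots,\zeta_r$.
At the position of $\zeta_0$, condition on the earlier rounds.
Then $f$ becomes a function of $x$ of size at most $T^c$, and $T^c\le m_j^j$ for large $j$.
By \eqref{eq:hard}, the expectation is at most $m_j^{-j}$ in modulus, which is negligible in $T$.
\end{proof}

\subsection{Encoding words as price paths}\label{subsec:encoding}

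\begin{proposition}\label{prop:encoding}
Consider a multinomial model, and suppose that a certified family exists.
Then there are a market $\PP$, an efficient sequence of events $B_n$ and an infinite set $\mathcal N$ of indices with the following properties.
\begin{enumerate}[(a)]
\item $P_n(B_n)\to1$ along $\mathcal N$.
\item There are bounded strategies, and numbers $\lambda_n\to\infty$ and $\varepsilon_n\to0$ along $\mathcal N$, such that
\begin{equation}\label{eq:certificate}
(H\cdot X)_n\ge\lambda_n(\one_{B_n}-\varepsilon_n)\qquad\text{on all of $\Omega_n$.}
\end{equation}
\item $X$ is a good integrator for efficient strategies under $\PP$. If the model is incomplete, then $\PP$ is a pseudo-martingale measure.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal N$ consist of the numbers $n=T^{20}$, where $T$ ranges over the lengths of the family.
For $n\notin\mathcal N$, put $P_n=Q_n^\ast$ and $B_n=\varnothing$.
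Now let $n=T^{20}$ and $L=T^4$.
Each letter $w_t$ of a word is encoded by a random block of observations.

\emph{Free letters.}
Fix two distinct laws $q^{1}$ and $q^{-1}$ on $E$.
If the model is incomplete, choose them so that $\xi$ is centered under both.
A free letter $w_t$ is encoded by $T^2$ independent observations with law $q^{w_t}$.
To decode the block, compare the frequency of a symbol whose probabilities under the two laws differ with the midpoint of these probabilities.
By Chebyshev's inequality, the error probability is $O(T^{-2})$.

\emph{Coins.}
Let $\xi^1$ be the first coordinate of $\xi$, let $b=\max|\xi^1|$, and let $\sigma^2>0$ be the variance of $\xi^1$ under $q^\ast$.
For a block $z\in E^{L^3}$, put
\begin{equation*}
S_k=\sum_{j\le k}\xi^1(z_j),\qquad\tau=\min\{k:|S_k|\ge L\}\wedge L^3,\qquad\phi(z)=\frac{S_\tau}{L+b}\in[-1,1].
\end{equation*}
The block is decoded as $\sgn S_\tau$ if $|S_\tau|\ge L$, and is undecodable otherwise.
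Let $\pi=(q^\ast)^{\otimes L^3}$.
Optional stopping gives $\EE_\pi[\phi]=0$ and $\sigma^2\EE_\pi[\tau]\le(L+b)^2$.
By Markov's inequality, undecodable blocks have $\pi$-probability $O(1/L)$.

A coin $w_t$ is encoded by a block with law
\begin{equation}\label{eq:channel}
\pi(z)\bigl(1+w_t\phi(z)\bigr).
\end{equation}
The density with respect to $\pi$ is at most $2$, and it is at most $b/(L+b)$ on blocks decoded as $-w_t$.
The probability of not recovering $w_t$ is therefore $O(1/L)$.

\emph{The market.}
Draw a word from $\nu$ and encode its letters independently.
This takes at most $TL^3=T^{13}$ dates.
Let $P_n$ be the law of $T^7$ independent copies of this procedure, followed by independent observations with law $q^\ast$ up to date $n$.
Call a copy \emph{successful} if all its blocks are decodable and the decoded word lies in $\mathcal A$.
Let $B_n$ be the event that at least half of the copies are successful.
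This event is efficient.
A copy fails with probability $O(1/T)$, so Markov's inequality proves (a).

\emph{Proof of \textup{(b)}.}
We describe the strategy within one copy, on an arbitrary path, and write $w$ for the decoded letters.
During a free block it does not trade.
During the block of a coin $t$, it holds
\begin{equation*}
h=\tfrac12\bigl(v(w_{<t},1)-v(w_{<t},-1)\bigr)
\end{equation*}
units of the first asset up to time $\tau$.
After an undecodable block, it does not trade for the rest of the copy.

Measure gains in units of $\delta_nL$, so that a coin block yields $hS_\tau/L$.
If this block is decodable, then $|S_\tau/L-w_t|\le b/L$, and the gain is at least $v(w_{\le t})-v(w_{<t})-b/L$.
The same lower bound holds for a free block, because there $v(w_{\le t})\le v(w_{<t})$.
An undecodable block yields at least $-|h|\ge-v(w_{<t})$.
Summing over the blocks, we find that the copy yields at least
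\begin{equation*}
\one_{\{\text{the copy is successful}\}}-v(\varnothing)-Tb/L.
\end{equation*}
Summing over the copies gives \eqref{eq:certificate}, with $\lambda_n=\delta_nLT^7/2\ge T/2$ and $\varepsilon_n=2v(\varnothing)+2bT^{-3}$.

\emph{Proof of \textup{(c)}.}
Let $H$ be efficient and bounded, and let the date $k$ lie in the block of a coin $t$ in some copy.
Realize the earlier blocks of this copy as $Z_j^{w_j}$, $j<t$.
Here $Z_j^{1}$ and $Z_j^{-1}$ are encodings of the two possible letters, drawn independently of each other, of the other blocks and of the word $w$.
Condition on the earlier copies and on all $Z_j^{\pm1}$ with $j<t$.
The word $w$ still has law $\nu$, and $H_k^\top\xi(Y_k)$ is a function $F(w_{<t},z)$ of $w_{<t}$ and of the current block $z$.
By \eqref{eq:channel}, its conditional expectation is
\begin{equation*}
\EE_\nu\Bigl[\sum_z\pi(z)F(w_{<t},z)\Bigr]+\sum_z\pi(z)\phi(z)\,\EE_\nu\bigl[F(w_{<t},z)w_t\bigr].
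\end{equation*}
The first term vanishes, because $H$ is predictable and $\xi$ is centered under $q^\ast$.
For fixed $z$, the function $F(\cdot,z)$ is bounded by a constant and has size polynomial in $T$, since the blocks $Z_j^{\pm1}$ can be stored in the circuit.
By Definition~\ref{def:certified}(b), the second term is negligible, uniformly in $k$ and in the conditioning.

The dates after the last copy contribute nothing to the expected gain.
In an incomplete model, the same is true of the free blocks, since $\xi$ is centered under $q^{\pm1}$.
In that case, $\PP$ is a pseudo-martingale measure.

In every model, we have shown that efficient bounded strategies which vanish on the free blocks have negligible expected gain.
By \eqref{eq:square}, the second moment of their gain is at most $n\delta_n^2(d\max|\xi|)^2+o(1)$.
The free blocks contain at most $T^7\cdot T\cdot T^2=\sqrt n$ dates, on which a bounded strategy gains or loses at most $2d\max|\xi|$ in total.
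Both bounds are uniform in the strategy, so $X$ is a good integrator for efficient strategies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The efficient notions are invariant under indistinguishability.
Together with Theorem~\ref{thm:ftap}, this proves the ``if'' parts of (FT) in regular models and of (BD) in all models.
Part~(a) now follows from Theorem~\ref{thm:complete}, and part~(b) from Corollary~\ref{cor:transference} and the second assertion of Theorem~\ref{thm:ftap}.

For part~(c), take the market $\PP$ given by Propositions~\ref{prop:certified} and~\ref{prop:encoding}.
Then $X$ is a good integrator for efficient strategies.
If the model is incomplete, $\PP$ admits no efficient unbounded profit by Theorem~\ref{thm:ftap}.
Let $(\widetilde P_n)$ be indistinguishable from $\PP$.
Since $B_n$ is efficient, $\widetilde P_n(B_n)\to1$ along $\mathcal N$.
By \eqref{eq:certificate}, $X$ is not a good integrator under $(\widetilde P_n)$.
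Taking expectations in \eqref{eq:certificate} gives $Q_n(B_n)\le\varepsilon_n$ for every martingale measure $Q_n$.
Hence $(\widetilde P_n)$ is not contiguous to any sequence of martingale measures.
\end{proof}

The proof of Corollary~\ref{cor:transference}(a) used the complexity assumption only through Theorem~\ref{thm:transference}.
Consequently, in any multinomial model, the conclusion of that theorem is also equivalent to $\PSPACE\subseteq\Ppoly$.

\subsection{Markets generated by neural networks}
The market constructed above may be hard to simulate.
Call $\PP$ \emph{generated} if $P_n$ is the law of $\gamma_n(U)$, where $(\gamma_n)$ is efficient and $U$ is a string of fair bits.
For such markets, the relevant assumption is a cryptographic one.

We say that \emph{one-way functions exist} if there are an efficient sequence $(f_m)$ of maps between binary strings and an infinite set of indices along which every efficient algorithm finds a preimage of $f_m(U)$ with only negligible probability.
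We use two standard results, in their versions for circuits and infinite sets of lengths.
\begin{enumerate}[(i)]
\item If one-way functions exist, then there is an efficient sequence $G_m\colon\{0,1\}^l\to\{0,1\}^{3l}$, with $l=l_m\ge m$, such that $G_m(U)$ is indistinguishable from a uniform string along an infinite set of indices \citep{hastad99}.
\item If they do not exist, then for every efficient $(f_n)$ and every $c$ there is an efficient randomized $(I_n)$ such that the laws of $(U,f_n(U))$ and $(I_n(f_n(U)),f_n(U))$ are within total variation distance $n^{-c}$ for all large $n$ \citep{impagliazzo89}.
\end{enumerate}

\begin{theorem}\label{thm:generated}
Consider a multinomial model.
\begin{enumerate}[(a)]
\item If one-way functions exist, then some generated market has all the properties in Proposition~\ref{prop:encoding}. It violates \textup{(BD)}, and it violates \textup{(FT)} if the model is incomplete.
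\item If they do not exist, then every generated market without efficient unbounded profit admits no unbounded profit. Likewise, under a generated market, a good integrator for efficient strategies is a good integrator.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we replace the interactive proof by the bit commitment of \citet{naor91}.
Identify bits with signs, and take $G=G_m$ from (i).
By counting, some $z\in\{0,1\}^{3l}$ is not of the form $G(u)\oplus G(u')$.
A round consists of a free string $x\in\{0,1\}^{3l}$, a coin $\zeta\in\{0,1\}$ and a free string $u\in\{0,1\}^l$, in this order.
It is accepted if $x=G(u)\oplus\zeta z$.
For each $x$, at most one value of $\zeta$ can lead to acceptance, so $m$ rounds have value at most $2^{-m}$.

Under $\nu$, choose $u$ and $\zeta$ uniformly and independently in every round, and define $x$ by the acceptance condition.
Both $G(U)$ and $G(U)\oplus z$ are indistinguishable from a uniform string, which gives Definition~\ref{def:certified}(b).
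We thus have a certified family whose law can be sampled efficiently.

The laws $q^\ast$ and $q^{\pm1}$ can be sampled with error $2^{-n}$.
The law \eqref{eq:channel} can be sampled by rejection from $\pi$ with acceptance probability $(1+w_t\phi)/2$, which has mean $1/2$, using at most $n$ trials.
The market of Proposition~\ref{prop:encoding} is therefore within negligible total variation distance of a generated one.
Since bounded strategies have polynomially bounded gains, all its properties are preserved.
The violations follow as in the proof of Theorem~\ref{thm:main}.

For (b), let $p_k(\cdot\mid y)$ be the transition laws of $P_n$.
Apply (ii) with $c=3$ to the map that sends $(k,U)$ to $k$ and the first $k-1$ observations of $\gamma_n(U)$.
Here $k$ is uniform on $\{1,\ldots,2^{\lceil\log_2n\rceil}\}$, and values $k>n$ are ignored.
Running $\gamma_n$ on the preimage found and reading its $k$th observation samples from laws $p_k'(\cdot\mid y)$ with $\sum_k\EE_{P_n}\|p_k-p_k'\|_{\mathrm{TV}}\le2n^{-2}$.
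By Lemma~\ref{lem:sampling}, there are efficient transition laws $\widehat p_k$, uniformly within $n^{-2}$ of $p_k'$, whose entries have a common denominator $\poly(n)$.
A step-by-step coupling shows that the resulting law on $\Omega_n$ is within total variation distance $O(1/n)$ of $P_n$.
We may therefore assume that $P_n$ has the transition laws $\widehat p_k$.

Let $\mu_k=\sum_e\widehat p_k(e)\xi(e)$.
The gain of a bounded strategy is $\delta_n\sum_kH_k^\top\mu_k$ plus a martingale whose second moment is bounded by a constant.
The modulus of the first term is maximized on every path by the efficient strategy $H_k=\sgn\mu_k$, taken coordinatewise.
This proves the assertion on good integrators.

Finally, let $\theta_k$ maximize $\sum_e\widehat p_k(e)\log(1+\theta^\top\xi(e))$ over the compact set of $\theta$ with $1+\theta^\top\xi\ge0$.
Put $W_k^\ast=\prod_{j\le k}(1+\theta_j^\top\xi(Y_j))$.
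By the first-order condition, $W/W^\ast$ is a supermartingale for every admissible wealth process $W$.
Hence
\begin{equation*}
P_n(W_n>R^2)\le P_n(W_n^\ast>R)+1/R.
\end{equation*}
Since $E$ is fixed, $\widehat p_k$ takes only polynomially many values, and the corresponding optimizers can be stored with $O(n)$ digits.
The positions $\delta_n^{-1}W_{k-1}^\ast\theta_k$ can then be computed efficiently within $2^{-n}$.
For large $n$, half of this approximation is an admissible strategy with terminal wealth at least $W_n^\ast/2$.
If there is no efficient unbounded profit, $W_n^\ast$ is bounded in probability, and the last display excludes every unbounded profit.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For strategies computed by networks of polynomial size, the fundamental theorem of asset pricing and the Bichteler--Dellacherie theorem have unconditional versions in terms of pseudo-martingales, under the assumptions of Theorems~\ref{thm:ftap} and~\ref{thm:bd}.
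In complete regular models, the first of these returns a classical market up to indistinguishability.
In incomplete multinomial models, it does so for all markets exactly when $\PSPACE\subseteq\Ppoly$.
The negative results are conditional, but by Theorem~\ref{thm:main}(b) their assumption cannot be weakened.

Our models have finitely many dates and finite precision, and our networks may depend arbitrarily on $n$.
It would be interesting to have a counterpart for continuous observations, and for strategies produced by a single training algorithm.
Another open problem is to find conditions on the volatility of an incomplete market that exclude hidden proofs and restore (FT) without a complexity assumption.

\end{document}
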